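\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\rr}{\widetilde{\#}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}

\title{\bf Commuting blocks and rearrangements\\ of the reversed relevation transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reversed relevation transform of two smooth distributions is known to commute exactly under the proportional reversed hazard rate model. We extend this characterization to chains of arbitrary length. Given two continuous distribution functions that are positive on $(0,\infty)$, and any fixed $k,l\geq1$, we prove that $k$ steps under the first commute in law with $l$ steps under the second if and only if the model holds. For strictly increasing continuous distribution functions, the same is true of the exchange of two neighbouring steps in any chain. We then treat all rearrangements of a chain of two such distributions, assuming that their tails are proportional up to a power-order error and allowing atoms at zero. In this class a rearrangement characterizes the model if and only if an explicit polynomial has no zero with positive real part. Finally, smooth counterexamples show that neither the exchange of two blocks inside a chain nor the cyclic invariance of a long chain forces the model in general.
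\end{abstract}

\section{Introduction}
In this paper we study chains of reversed relevation transforms and the effect of changing the order of their factors. Given cumulative distribution functions (CDFs) $F_1,\ldots,F_n$, let $X_1$ have CDF $F_1$ and, given $X_j=t$, let $X_{j+1}$ follow $F_{j+1}$ conditioned on $[0,t]$. We write $[F_1\cdots F_n]$ for the CDF of $X_n$, and $F^{(k)}$ for $k$ consecutive copies of $F$ inside the bracket. In the dual model one conditions on $(t,\infty)$. Then $X_n$ is the $n$th failure time when each failed unit is replaced by a unit of the same age; see Krakowski \cite{Kr}, Baxter \cite{Ba} and Pfeifer \cite{Pf}.

Under the proportional reversed hazard rate model (PRHRM), in which the $F_j$ are positive powers of one CDF, the order of the factors is irrelevant. Di Crescenzo and Toomaj \cite[Theorems 1 and 2]{DT} proved the converse for two factors, namely that $[FG]=[GF]$ implies $G=F^\theta$, together with its dual. Their argument differentiates the densities and divides by them. (To our recollection, the link between commutativity and powers of a survival function already appears in \cite{Kr}.) Later work on relevation includes quantile versions \cite{DSN}, redundancy in coherent systems \cite{LL} and comparisons of replacement policies \cite{BMMR}. Kella \cite{Ke} treats a different characterization of proportional hazards without smoothness assumptions. We know of no converse for longer chains. The transform is not associative, so such a converse cannot be obtained by grouping the factors into two.

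Our first result (Theorem \ref{th:block}) states that, for continuous CDFs positive on $(0,\infty)$ and for any fixed $k,l\geq1$,
$$
 [F^{(k)}G^{(l)}]=[G^{(l)}F^{(k)}]\quad\Longleftrightarrow\quad G=F^\theta\ \hbox{ for some }\theta>0 .
$$
No densities are needed, and the theorem of \cite{DT} is the case $k=l=1$. One might expect every nontrivial rearrangement to behave in this way, but this is false. For strictly increasing continuous CDFs with a tail regularity condition, and with atoms at zero allowed, we determine exactly which rearrangements of a chain of two distributions characterize the PRHRM (Theorem \ref{th:crit} and Corollary \ref{cor:two}).

The plan is as follows. Section 2 contains the notation and a lemma on averaging equations. In Section 3 we prove the characterizations by blocks and by neighbouring factors. Section 4 introduces an integral operator and derives the criterion for rearrangements. Section 5 gives examples, including counterexamples with positive analytic densities.

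\section{Background and preliminary results}
Let $\mathcal C$ be the class of CDFs $F$ of nonnegative random variables that are continuous on $[0,\infty)$ and satisfy $F(0)<1$ and $F(x)>0$ for $x>0$. An atom at $0$ is allowed. Let $\mathcal C_+$ consist of those members that are strictly increasing on $[0,\infty)$. The reversed relevation transform of \cite{DT} is
\begin{equation}\label{eq:def}
 G\rr F(x)=G(x)+F(x)\int_x^\infty\frac{\dd G(y)}{F(y)},\qquad x>0,
\end{equation}
and $[F_1\cdots F_n]=[F_1\cdots F_{n-1}]\rr F_n$. For $F\in\mathcal C$ put
$$
 T_F(x)=-\log F(x),\qquad Q_F(a)=\inf\{x\geq0:T_F(x)\leq a\},\qquad 0<a\leq\infty .
$$
Then $T_F(Q_F(a))=\min\{a,T_F(0)\}$, and
\begin{equation}\label{eq:Q}
 Q_F(a)>x\iff a<T_F(x),\qquad Q_F\big(T_F(Q_F(a))+b\big)=Q_F(a+b).
\end{equation}
A chain starts from $y=\infty$, and a step under $F$ sends $y$ to $Q_F(T_F(y)+E)$, where $E$ is an independent standard exponential variable. If $F_j=F^{\theta_j}$, then (\ref{eq:Q}) gives $X_n=Q_F(\sum_jE_j/\theta_j)$. Hence under the PRHRM every rearrangement leaves $[F_1\cdots F_n]$ unchanged.

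\begin{definition}
A positive random variable $U$ is \emph{admissible} if it has a density $\phi$ such that, for some real $k\geq1$, the ratio $\phi(a)/a^{k-1}$ is bounded away from $0$ and $\infty$ on every interval $(0,R]$. The \emph{$(F,U)$-block} is the random map $y\mapsto Q_F(T_F(y)+U)$.
\end{definition}

Finite sums of independent exponential variables are admissible, and so are finite mixtures of admissible variables. By (\ref{eq:Q}), $k$ consecutive steps under $F$ form a block in which $U$ is gamma distributed with shape $k$.

\begin{remark}\label{rem:dual}
The map $x\mapsto1/x$ turns the reversed relevation transform into the relevation transform, and the PRHRM into the proportional hazard rate model. An atom at $0$ becomes a mass at infinity. All the results below therefore have duals, which we do not state separately.
\end{remark}

We shall also use a differential description. Let $F_1,\ldots,F_d\in\mathcal C_+$. For a word $w=w_1\cdots w_n$ in the letters $1,\ldots,d$, write $[w]=[F_{w_1}\cdots F_{w_n}]$. A \emph{clock} is a decreasing homeomorphism $x\mapsto t$ of $(0,\infty)$ onto an interval $(0,t_*)$, $t_*\leq\infty$. In a given clock put
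$$
 A_i(t)=T_{F_i}(x),\qquad P_w(t)=1-[w](x),\qquad P_\emptyset=1,\qquad p_{ui}=P_u-P_{ui},
$$
where $ui$ is the word $u$ followed by the letter $i$. We have $p_i=e^{-A_i}$, and (\ref{eq:def}) gives $p_{ui}(t)=\int_0^te^{A_i(s)-A_i(t)}\dd P_u(s)$ for nonempty $u$. Consequently
\begin{equation}\label{eq:dP}
 \dd P_{ui}=(P_u-P_{ui})\,\dd A_i=p_{ui}\,\dd A_i,\qquad P_{ui}(0)=0,
\end{equation}
and, with $s_0=0$ and $s_n=t$,
\begin{equation}\label{eq:p}
 p_w(t)=\int\limits_{0<s_1<\cdots<s_{n-1}<t}
 \exp\Big\{-\sum_{j=1}^n\big(A_{w_j}(s_j)-A_{w_j}(s_{j-1})\big)\Big\}\prod_{j=1}^{n-1}\dd A_{w_j}(s_j)>0 .
\end{equation}

Theorems of Choquet--Deny type are a classical tool in characterization problems; see \cite{RS}. We need a version in which the kernel varies from point to point and the solution may be unbounded. The proof uses Doeblin's minorization idea.

\begin{lemma}\label{lem:avg}
Let $\lambda$ be Lipschitz on $(-\infty,t_0]$, and suppose that
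$$
 \lambda(t)=\int_0^\infty\lambda(t-r)\pi_t(r)\,\dd r,\qquad t\leq t_0 .
$$
Here the $\pi_t$ are probability densities, jointly measurable in $(t,r)$, with $\kappa(r)\leq\pi_t(r)\leq Ce^{-2r}$ for a constant $C$ and a positive continuous function $\kappa$ on $(0,\infty)$. Then $\lambda$ is constant.
\end{lemma}

\begin{proof}
Fix $t_1<t\leq t_0$. Consider the Markov chain with $S_0=t$ in which $S_j-S_{j+1}$ has conditional density $\pi_{S_j}$. Let $J=\min\{j:S_j\leq t_1\}$ and $\mu(B)=\E\sum_{j<J}{\bf 1}\{S_j-t_1\in B\}$. Each step exceeds $1$ with conditional probability at least $p=\int_1^\infty\kappa(r)\dd r$, so $\mu$ gives mass at most $1/p$ to every interval of length $1$. Hence $\E J<\infty$ and
$$
 \int_{(L,\infty)}e^{-2y}\mu(\dd y)\leq C_1e^{-2L},\qquad L\geq0,
$$
where $C_1$ depends only on $p$. The overshoot $t_1-S_J$ has density
$$
 \nu_t(r)=\int\pi_{t_1+y}(y+r)\,\mu(\dd y)\leq Ce^{-2r}\int e^{-2y}\mu(\dd y)\leq CC_1e^{-2r}.
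$$
Integrating the first inequality gives $\int e^{-2y}\mu(\dd y)\geq2/C$. Choose $L_0$ with $C_1e^{-2L_0}\leq1/C$. Then $\mu((0,L_0])\geq1/C$, and therefore
$$
 \nu_t(r)\geq c:=C^{-1}\min_{[1,L_0+2]}\kappa>0,\qquad 1\leq r\leq2 .
$$
The increments of the martingale $\lambda(S_j)$ have bounded conditional absolute means. Optional stopping thus gives $\lambda(t)=\int_0^\infty\lambda(t_1-r)\nu_t(r)\dd r$.

Now set $L=CC_1/c$, and let $\Omega<\infty$ be the supremum of the oscillations of $\lambda$ over intervals of length $L$. Given $t,t'\leq t_0$, take $t_1<\min\{t,t'\}$, and let $m$ be the midpoint of the range of $\lambda$ on $[t_1-L,t_1]$. Then $|\lambda(t_1-r)-m|\leq\Omega(1/2+r/L)$ for all $r\geq0$. Since $\int|\nu_t-\nu_{t'}|\leq2(1-c)$, we obtain
$$
 |\lambda(t)-\lambda(t')|\leq\Omega\int_0^\infty\Big(\frac12+\frac rL\Big)|\nu_t(r)-\nu_{t'}(r)|\,\dd r
 \leq\Omega\Big(1-c+\frac{CC_1}{2L}\Big)=\Omega\Big(1-\frac c2\Big).
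$$
It follows that $\Omega=0$.
\end{proof}

\section{Commutativity of blocks}
\begin{theorem}\label{th:block}
Let $F,G\in\mathcal C$, and let $U,V$ be independent and admissible. The outcomes of the $(F,U)$-block and the $(G,V)$-block in the two possible orders,
$$
 Z=Q_G\big(T_G(Q_F(U))+V\big),\qquad Z'=Q_F\big(T_F(Q_G(V))+U\big),
$$
have the same distribution if and only if $G=F^\theta$ for some $\theta>0$. In particular, for any fixed integers $k,l\geq1$, we have $[F^{(k)}G^{(l)}]=[G^{(l)}F^{(k)}]$ if and only if $F$ and $G$ satisfy the PRHRM.
\end{theorem}

\begin{proof}
If $G=F^\theta$, then $Z=Z'=Q_F(U+V/\theta)$ by (\ref{eq:Q}). For the converse we write the difference of the two laws as a weighted signed area between the curve $(T_F,T_G)$ and its chord. Area representations of iterated integrals are familiar from the theory of path signatures; see, e.g.\ \cite{BNQ}.

\emph{Step 1: coordinates.} Take $x_0>0$ with $F(x_0)<1$ and $G(x_0)<1$. The set of $x\geq x_0$ with $T_F(x)T_G(x)>0$ is an interval $[x_0,x_1)$, $x_1\leq\infty$. In the positive quadrant use the coordinates
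$$
 a=e^{s+v},\qquad b=e^{s-v},\qquad \dd a\,\dd b=2e^{2s}\dd s\,\dd v .
$$
Along the curve $(a,b)=(T_F(x),T_G(x))$, $x_0\leq x<x_1$, both $s+v$ and $s-v$ are nonincreasing, and $s$ runs continuously from some $t_0$ to $-\infty$. The curve is therefore the graph $v=\lambda(s)$ of a $1$-Lipschitz function on $(-\infty,t_0]$.

\emph{Step 2: the area formula.} Fix $t\leq t_0$, and let $(\alpha,\beta)=(T_F(x),T_G(x))$ be the point of the curve with $s=t$. The rectangle $\mathcal R=(0,\alpha)\times(0,\beta)$ is the set $\{|v-\lambda(t)|<t-s\}$. Let $\phi,\psi$ be the densities of $U,V$, with exponents $k,l$. On $\mathcal R$ put
$$
 W_1(a,b)=\phi(a)\psi(\beta-b),\qquad W_2(a,b)=\phi(\alpha-a)\psi(b),\qquad W=W_1+W_2 .
$$
By (\ref{eq:Q}), the event $Z>x$ is the event $T_G(Q_F(U))<\beta-V$, which forces $(U,\beta-V)\in\mathcal R$.

Take $(a,b)\in\mathcal R$, and let $(a',b')$ be the point of the curve with the same coordinate $s$. If $v<\lambda(s)$, then $a<a'$, and so $T_G(Q_F(a))\leq b'<b$. If $v>\lambda(s)$, then $a>a'$, and so $T_G(Q_F(a))\geq b'>b$. This argument and the symmetric one for $Z'$ give
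$$
 \PP(Z>x)=\iint_{\mathcal R\cap\{v<\lambda(s)\}}W_1\,\dd a\,\dd b,\qquad
 \PP(Z'>x)=\iint_{\mathcal R\cap\{v>\lambda(s)\}}W_2\,\dd a\,\dd b .
$$
The reflection $(a,b)\mapsto(\alpha-a,\beta-b)$ exchanges $W_1$ and $W_2$. It also exchanges the two triangles into which the diagonal $v=\lambda(t)$ cuts $\mathcal R$. Hence
$$
 \iint_{\mathcal R}W_2=\frac12\iint_{\mathcal R}W=\iint_{\mathcal R\cap\{v<\lambda(t)\}}W,
$$
and consequently
\begin{equation}\label{eq:area}
 \PP(Z>x)-\PP(Z'>x)=2\int_{-\infty}^te^{2s}\int_{\lambda(t)}^{\lambda(s)}W(e^{s+v},e^{s-v})\,\dd v\,\dd s .
\end{equation}

\emph{Step 3: an averaging equation.} Put $\Delta_t(r)=\lambda(t-r)-\lambda(t)$ and
$$
 K_t(r)=\frac{e^{-2r}}{\alpha^{k-1}\beta^{l-1}}\int_0^1W\big(\alpha e^{-r+u\Delta_t(r)},\,\beta e^{-r-u\Delta_t(r)}\big)\,\dd u .
$$
If $Z$ and $Z'$ have the same law, then (\ref{eq:area}) says that $\int_0^\infty\Delta_t(r)K_t(r)\dd r=0$.

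Since $\alpha\leq T_F(x_0)$ and $\beta\leq T_G(x_0)$, admissibility gives $W\leq C_0\alpha^{k-1}\beta^{l-1}$, with $C_0$ independent of $t$. For $u\leq1/2$, the bound $|\Delta_t(r)|\leq r$ shows that the argument $(a,b)$ of $W$ satisfies $a\geq\alpha e^{-3r/2}$ and $\beta-b\geq\beta(1-e^{-r/2})$. Using $W\geq W_1$, we find $c_0>0$, independent of $t$, such that
$$
 c_0\,e^{-2r}e^{-3(k-1)r/2}(1-e^{-r/2})^{l-1}\leq K_t(r)\leq C_0e^{-2r}.
$$
Lemma \ref{lem:avg} applies to $\pi_t=K_t/\int_0^\infty K_t$, so $\lambda$ is constant. Thus $T_G=\theta T_F$ on $[x_0,x_1)$ for some $\theta>0$. If $x_1<\infty$, continuity shows that both functions vanish at $x_1$, and hence beyond it. Letting $x_0\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
In the dual setting of Remark \ref{rem:dual}, a coherent system of independent identically distributed components, all of the current age, is a block. Its variable $U$ is the lifetime of the same system with standard exponential components. This is a mixture of exponential order statistics, and so it is admissible. Hence two such systems, of arbitrary structures, commute under relevation exactly when their components have proportional hazards.
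\end{remark}

Two single factors may be exchanged at any place in a chain, whatever the other factors are.

\begin{theorem}\label{th:adj}
Let $F_1,\ldots,F_n\in\mathcal C_+$ and $1\leq i<n$. Exchanging $F_i$ and $F_{i+1}$ leaves $[F_1\cdots F_n]$ unchanged if and only if $F_i$ and $F_{i+1}$ satisfy the PRHRM.
\end{theorem}

\begin{proof}
Sufficiency follows from (\ref{eq:Q}). For necessity, fix any clock. A common last letter can be cancelled. Indeed, if $P_{um}=P_{vm}$, then (\ref{eq:dP}) gives $(P_u-P_v)\dd A_m=0$, and $P_u=P_v$ because $A_m$ is strictly increasing.

With $j=i+1$ and $u=1\cdots(i-1)$, we therefore have $P_{uij}=P_{uji}=:S$. The functions $p=P_{ui}-S$ and $q=P_{uj}-S$ are continuous and of bounded variation, and they are positive by (\ref{eq:p}). Equation (\ref{eq:dP}) gives $\dd S=p\,\dd A_j=q\,\dd A_i$, and then
$$
 \dd p=(P_u-S-p-q)\,\dd A_i,\qquad \dd q=(P_u-S-p-q)\,\dd A_j .
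$$
Hence $q\,\dd p=p\,\dd q$. So $q/p$ is a constant $\theta>0$, and $A_j=\theta A_i$.
\end{proof}

\begin{corollary}\label{cor:short}
For CDFs in $\mathcal C_+$ the following statements hold.
\begin{itemize}
\item[(a)] A chain is invariant under all permutations if and only if its factors satisfy the PRHRM.
\item[(b)] If two different arrangements of the same two or three symbols from $\{F,G\}$ give the same CDF, then $F$ and $G$ satisfy the PRHRM.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{th:adj}. In (b), the only pairs not related by an exchange of neighbours are $FFG,GFF$ and $GGF,FGG$. These are covered by Theorem \ref{th:block}.
\end{proof}

\section{An integral operator and general rearrangements}
Let $d\geq2$. Let $w^1,\ldots,w^d$ be words of length $n$ in the letters $1,\ldots,d$ that are rearrangements of one another, and suppose that $w^i$ ends with $i$. We consider the identities
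\begin{equation}\label{eq:id}
 [w^1]=[w^2]=\cdots=[w^d].
\end{equation}
For $d=2$, every nontrivial rearrangement identity takes this form once common last letters have been cancelled.

\begin{definition}
The family $F_1,\ldots,F_d\in\mathcal C_+$ is \emph{tail regular} if there are $\theta_1,\ldots,\theta_d>0$ and $\delta\in(0,1]$ such that
$$
 T_{F_i}(x)=\theta_iT_{F_1}(x)+O\big(T_{F_1}(x)^{1+\delta}\big),\qquad x\to\infty,\quad 1\leq i\leq d.
$$
\end{definition}

One may equivalently use $1-F_i$ in place of $T_{F_i}$. The dual condition holds, for instance, when the hazard rates are positive and H\"older continuous at age $0$.

Define polynomials $B_j$ and $D_j$, and a $d\times d$ polynomial matrix $M$, by
$$
 B_j(z)=\binom{z+j-1}{j-1},\qquad D_j(z)=\sum_{h=1}^jB_h(z)=\binom{z+j}{j-1},\qquad
 M_{im}(z)=\sum_{j:\,w^i_j=m}B_j(z).
$$
Every row of $M$ has sum $D_n(z)$, which does not vanish for $\re z>0$.

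Let $U_1<\cdots<U_{n-1}$ be the order statistics of $n-1$ independent uniform variables on $(0,1)$, and put $U_0=0$, $U_n=1$. For $\sigma>0$ and $0<t_0\leq1$, let $\mathcal E_\sigma$ be the Banach space of continuous functions $y:(0,t_0]\to\mathbb R^d$ with $\|y\|_\sigma=\sup_t t^{-\sigma}|y(t)|<\infty$. We introduce the operator
$$
 (\bL y)_i(t)=\sum_{j=1}^{n-1}\E\,y_{w^i_j}(tU_j).
$$
The next lemma is an elementary case of the Paley--Wiener theorem on Volterra resolvents.

\begin{lemma}\label{lem:inv}
The polynomial $\det M$ is not identically zero. If it has no zero in $\re z\geq\sigma$, then $I+\bL$ is invertible on $\mathcal E_\sigma$, and the norm of the inverse is bounded independently of $t_0$.
\end{lemma}

\begin{proof}
We have $\bL y(t)=\int_0^1\ell(s)y(ts)\dd s$ for a polynomial matrix $\ell$. Write $\hat\ell(z)=\int_0^1s^z\ell(s)\dd s$. Since $\E U_j^z=B_j(z)/B_n(z)$ and $w^i_n=i$,
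\begin{equation}\label{eq:symbol}
 I+\hat\ell(z)=M(z)/B_n(z).
\end{equation}
This rational matrix tends to $I$ at infinity, which proves the first claim.

The rational matrix $B_nM^{-1}-I$ has real coefficients, vanishes at infinity, and has all its poles $\zeta$ in $\re\zeta<\sigma$. By partial fractions it equals $\hat\rho$, where the real matrix $\rho(s)$ is a finite combination of the functions $s^{-\zeta-1}(\log s)^j$. In particular $\int_0^1s^\sigma|\rho(s)|\dd s<\infty$, and this integral bounds the norm of $\mathbf Ry(t)=\int_0^1\rho(s)y(ts)\dd s$. Composing two such operators multiplies the transforms of their kernels. Uniqueness of Laplace transforms then shows that $I+\mathbf R$ is the inverse of $I+\bL$.
\end{proof}

\begin{theorem}\label{th:crit}
The following statements are equivalent.
\begin{itemize}
\item[(i)] Every tail regular family in $\mathcal C_+$ that satisfies (\ref{eq:id}) satisfies the PRHRM.
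\item[(ii)] The polynomial $\det M(z)$ has no zero with $\re z>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: an integral equation.} Given $\theta_1,\ldots,\theta_d>0$, let $P^\theta_w$ and $p^\theta_w$ be the functions corresponding to $A_i(t)=\theta_it$. Then $P^\theta:=P^\theta_{w^i}$ does not depend on $i$, and its derivative is $g=\theta_ip^\theta_{w^i}>0$. If $A_i'=a_i=\theta_ie^{y_i}$, then by (\ref{eq:dP}) we have $P_{w^i}=P^\theta$ for all $i$ exactly when
\begin{equation}\label{eq:rates}
 a_i\,p_{w^i}=g,\quad\hbox{that is,}\quad y_i+\log\big(p_{w^i}/p^\theta_{w^i}\big)=0,\qquad 1\leq i\leq d.
\end{equation}
Substitute $a_i=g/p_{w^i}$ in the equations (\ref{eq:dP}) for all prefixes of $w^1,\ldots,w^d$. This gives a closed system of ordinary differential equations, which is analytic where $t>0$ and all $p_{w^i}>0$. We call it the prefix system.

Write $|y|_t=\sup_{s\leq t}|y(s)|$, and suppose that $t\leq1$ and $|y|_t\leq1$. By (\ref{eq:p}),
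$$
 p_w(t)=\frac{t^{n-1}\prod_{j<n}\theta_{w_j}}{(n-1)!}\,
 \E\exp\Big\{\sum_{j<n}y_{w_j}(tU_j)-\sum_{j\leq n}\int_{tU_{j-1}}^{tU_j}\theta_{w_j}e^{y_{w_j}(s)}\dd s\Big\}.
$$
The derivative of $\log p_w(t)$ with respect to $y$ in a direction $h$ is therefore the mean of $\sum_{j<n}h_{w_j}(tU_j)+O(t|h|_t)$ under a weight of the form $1+O(t+|y|_t)$. Hence (\ref{eq:rates}) can be written as
\begin{equation}\label{eq:fix}
 (I+\bL)y+\bN(y)=0,
\end{equation}
where $\bN(0)=0$ and, whenever $t,|y|_t,|\tilde y|_t\leq1$,
\begin{equation}\label{eq:N}
 |\bN(y)(t)-\bN(\tilde y)(t)|\leq C\,(t+|y|_t+|\tilde y|_t)\,|y-\tilde y|_t .
\end{equation}
Here and below, $C$ denotes constants independent of $t$ and $t_0$.

\emph{Step 2: (ii) implies (i).} Take a tail regular solution of (\ref{eq:id}), with constants $\theta_i$ and $\delta$. In the clock $\tau=T_{F_1}(x)$ we have $A_i=\theta_i\tau(1+O(\tau^\delta))$. Integration by parts gives
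$$
 \int_0^\tau s^j\,\dd A_i(s)=\frac{\theta_i\tau^{j+1}}{j+1}\big(1+O(\tau^\delta)\big).
$$
Also $P_{ui}\leq P_uA_i$, so that $p_{ui}=P_u(1+O(\tau))$. Induction on the length of $u$, using (\ref{eq:dP}), now yields
$$
 P_u=P_u^\theta(\tau)\big(1+O(\tau^\delta)\big),\qquad p_u=p_u^\theta(\tau)\big(1+O(\tau^\delta)\big).
$$
The common value of $1-[w^i](x)$ is continuous and strictly decreasing in $x$. We may thus define a new clock $t$ by $P^\theta(t)=1-[w^i](x)$. Since $P^\theta(t)$ is a positive multiple of $t^n(1+O(t))$, we have $t=\tau(1+O(\tau^\delta))$.

In this clock (\ref{eq:dP}) reads $p_{w^i}\dd A_i=g\,\dd t$. So $A_i$ has a positive continuous derivative and (\ref{eq:rates}) holds. The preceding estimates give $y=O(t^\delta)$. By Lemma \ref{lem:inv}, (\ref{eq:fix}) and (\ref{eq:N}),
$$
 \|y\|_\delta\leq C(t_0+t_0^\delta)\|y\|_\delta
$$
for small $t_0$. Thus $y=0$ near $0$. Uniqueness for the prefix system gives $y=0$ everywhere, that is, $A_i(t)=\theta_it$. This is the PRHRM.

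\emph{Step 3: (i) implies (ii).} We use the Lyapunov--Perron method. Suppose that (ii) fails, and let $z_0$ be a zero of $\det M$ with the largest real part $\sigma_0>0$. Choose $\xi\neq0$ with $M(z_0)\xi=0$, taking $\xi$ real if $z_0$ is real. By (\ref{eq:symbol}), the function $y^0(t)=\re(\xi t^{z_0})$ satisfies $(I+\bL)y^0=0$.

Take all $\theta_i=1$, and choose $\sigma$ with $\sigma_0<\sigma<\min\{2\sigma_0,\sigma_0+1\}$. Lemma \ref{lem:inv} applies to $\sigma$. On the unit ball of $\mathcal E_\sigma$ consider
$$
 \Phi(h)=-(I+\bL)^{-1}\bN(y^0+h).
$$
There $|y^0+h|_t\leq Ct^{\sigma_0}$, so for small $t_0$ the estimate (\ref{eq:N}) gives
$$
 \|\Phi(h)\|_\sigma\leq C\big(t_0^{1+\sigma_0-\sigma}+t_0^{2\sigma_0-\sigma}\big),\qquad
 \|\Phi(h)-\Phi(\tilde h)\|_\sigma\leq C(t_0+t_0^{\sigma_0})\|h-\tilde h\|_\sigma .
$$
If $t_0$ is small enough, $\Phi$ has a fixed point $h$, and $y=y^0+h$ solves (\ref{eq:fix}) on $(0,t_0]$. Put
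$$
 A_i(t)=\int_0^te^{y_i(s)}\dd s,\qquad F_i(x)=\exp\{-A_i(t_0e^{-x})\},\quad x\geq0 .
$$
These CDFs belong to $\mathcal C_+$, are tail regular, and satisfy (\ref{eq:id}).

Suppose that they satisfied the PRHRM. Then each $y_i-y_m$ would be constant, and hence zero. This would give $\re((\xi_i-\xi_m)t^{z_0})=O(t^\sigma)$, and so $\xi_i=\xi_m$ for all $i,m$. But then $M(z_0)\xi=D_n(z_0)\xi\neq0$, a contradiction. Thus (i) fails.
\end{proof}

\begin{corollary}\label{cor:two}
Let $w\neq w'$ be any two words in the letters $1,2$ that are rearrangements of each other. The identity $[w]=[w']$ characterizes the PRHRM among tail regular pairs in $\mathcal C_+$ if and only if the polynomial
$$
 \chi(z)=\sum_{j:\,w_j=1}\binom{z+j-1}{j-1}-\sum_{j:\,w'_j=1}\binom{z+j-1}{j-1}
$$
has no zero with positive real part.
\end{corollary}

\begin{proof}
Cancel common last letters as in the proof of Theorem \ref{th:adj}. This changes neither $\chi$ nor the set of solutions. Theorem \ref{th:crit} then applies, and $\det M=\pm D_n\chi$.
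\end{proof}

The CDFs constructed in Step 3 have atoms at zero. The following condition allows us to remove them.

\begin{proposition}\label{pr:smooth}
Suppose that $\det M$ has a zero with positive real part. Suppose also that, for each letter $i$, two of the words $w^1,\ldots,w^d$ have the forms $u\,v\,i^{(l)}$ and $u\,i^{(l)}v$, where $l\geq1$, the word $u$ may be empty, and $v$ contains every letter other than $i$. Then (\ref{eq:id}) has a tail regular solution that violates the PRHRM and consists of absolutely continuous distributions with positive real-analytic densities on $(0,\infty)$.
\end{proposition}

\begin{proof}
The solution found in Step 3 solves the prefix system, so it is analytic on $(0,t_0)$. Take $\sum_iA_i$ as a new time variable, again denoted by $t$. The rates become
$$
 a_i=\frac{1/p_{w^i}}{\sum_m1/p_{w^m}}\in(0,1).
$$
Use these rates to continue the equations (\ref{eq:dP}) for the prefixes. As long as all the functions $p_u$ of nonempty prefixes are positive, they satisfy $p_u\leq1$ and $p_u'\geq-p_u$. The solution therefore exists and is analytic for all $t>0$. Moreover $P_{w^i}'=a_ip_{w^i}$ does not depend on $i$, so the functions $P_{w^i}$ remain equal.

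Since $\sum_iA_i(t)=t$, we have $A_i(\infty)=\infty$ for some $i$. Suppose that $A_m(\infty)<\infty$ for some $m$, and take the words $u,v$ belonging to $i$. A letter $j$ moves the time $s$ to $A_j^{-1}(A_j(s)+E)$, which is read as $\infty$ when $A_j(s)+E\geq A_j(\infty)$. Let $H(s)$ be the probability that the word $v$, started at time $s$, ends at a finite time, and put $H(\infty)=0$. On $[0,\infty)$ the function $H$ is positive and nonincreasing. Since $v$ contains $m$, we have $H(s)\leq A_m(\infty)-A_m(s)\to0$.

Let $S\leq S'$ be the times at which $u$ and $u\,i^{(l)}$ end. Steps under $i$ keep a finite time finite, so
$$
 P_{uvi^{(l)}}(\infty)=\E H(S),\qquad P_{ui^{(l)}v}(\infty)=\E H(S').
$$
The time $S$ is finite with positive probability, and given a finite $S$ the variable $S'$ is unbounded. Hence $\E H(S')<\E H(S)$, which contradicts the equality of the two left-hand sides. So $A_m(\infty)=\infty$ for every $m$, and the CDFs $F_m(x)=\exp\{-A_m(1/x)\}$ have the required properties.
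\end{proof}

\section{Examples and counterexamples}
\begin{example}
In any chain of $F$ and $G$, exchange an $F$ and a $G$ occupying positions $i<j$, not necessarily adjacent. Then $\chi=\pm(B_j-B_i)$, and
$$
 |B_j(z)/B_i(z)|=\prod_{m=i}^{j-1}|1+z/m|>1,\qquad \re z>0 .
$$
Every such exchange therefore characterizes the PRHRM among tail regular pairs.
\end{example}

\begin{example}\label{ex:four}
For the identity $[FGGF]=[GFFG]$ we find
$$
 \chi=B_1-B_2-B_3+B_4=\tfrac16\,z(z-1)(z+4).
$$
Because of the zero $z=1$, this identity has solutions in $\mathcal C_+$, with atoms at zero, that violate the PRHRM. Hence the length three in Corollary \ref{cor:short}(b) cannot be increased.
\end{example}

Our last theorem shows that Theorems \ref{th:block} and \ref{th:adj} cannot be merged into a statement about blocks at arbitrary positions. It also shows that the permutations in Corollary \ref{cor:short}(a) cannot be restricted to rotations.

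\begin{theorem}\label{th:counter}
Among absolutely continuous distributions with positive real-analytic densities on $(0,\infty)$, the following statements hold.
\begin{itemize}
\item[(a)] For every sufficiently large $N$ there are $F,G$ that violate the PRHRM and satisfy
$$
 [F^{(N)}F^{(N)}G^{(N)}]=[F^{(N)}G^{(N)}F^{(N)}].
$$
\item[(b)] For every sufficiently large $n$ there are $F_1,\ldots,F_n$ that violate the PRHRM and satisfy
$$
 [F_1F_2\cdots F_n]=[F_2\cdots F_nF_1]=\cdots=[F_nF_1\cdots F_{n-1}].
$$
\end{itemize}
\end{theorem}

\begin{proof}
In both cases the words have the form required by Proposition \ref{pr:smooth}. It remains to find a zero of $\det M$ with positive real part.

(a) Here $\pm\chi=D_{3N}-2D_{2N}+D_N$. By Stirling's formula, locally uniformly in $\re z>0$,
$$
 \Gamma(z+2)N^{-z-1}(D_{3N}-2D_{2N}+D_N)\longrightarrow f(z)=3^{z+1}-2^{z+2}+1 .
$$
Since $\log3/\log2$ is irrational, Kronecker's theorem gives real numbers $\tau_j$ with $2^{\ii\tau_j}\to-1$ and $3^{\ii\tau_j}\to-1$. Then $f(z+\ii\tau_j)\to-3^{z+1}+2^{z+2}+1$ locally uniformly, and this limit vanishes at $z=1$. By Hurwitz's theorem, $f$ has a zero with positive real part. By the same theorem, so does $\chi$ for all large $N$.

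(b) Here $M$ is circulant. Its eigenvalues are $\omega q_\omega(z)$, where $\omega^n=1$ and $q_\omega=\sum_{j=1}^n\omega^{j-1}B_j$. Choose $n$th roots of unity $\omega=\omega_n\to\ii$. Summation by parts gives
$$
 (1-\omega)q_\omega(z)=\sum_{j=0}^{n-1}\binom{z+j-1}{j}\omega^j-B_n(z).
$$
For $|z|\leq1/2$, the coefficients in this sum are $O(j^{-1/2})$, and their successive differences are $O(j^{-3/2})$. By Abel summation the sum equals $(1-\omega)^{-z}+O(n^{-1/2})$. Also $\Gamma(1+z)B_n(z)=n^z(1+O(1/n))$. Put $z=\zeta/\log n$, and let $\gamma$ be Euler's constant. Uniformly for $|\zeta+2\pi\ii|\leq1$,
$$
 -\Gamma(1+z)(1-\omega)q_\omega(z)=e^\zeta-1+\frac{\zeta\,(\gamma+\log(1-\omega))}{\log n}+O\big((\log n)^{-2}\big).
$$
By Rouch\'e's theorem this function has a zero $\zeta_n\to-2\pi\ii$, and substitution gives
$$
 \zeta_n=-2\pi\ii+\frac{2\pi\ii\,(\gamma+\log(1-\omega))}{\log n}+O\big((\log n)^{-2}\big).
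$$
Since $\arg(1-\omega)\to-\pi/4$, we obtain $\re\zeta_n\sim\pi^2/(2\log n)$, which is positive.
\end{proof}

\begin{remark}
Theorems \ref{th:block} and \ref{th:adj} need no tail condition. We do not know whether tail regularity can be omitted from Theorem \ref{th:crit}, or whether the atoms in Example \ref{ex:four} can be removed. We have not determined the smallest values of $N$ and $n$ in Theorem \ref{th:counter}.
\end{remark}

\end{document}
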